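# STRONG APPROXIMATION OF CORRELATED ERRORS ALONG SCANS OF A MULTI-DIMENSIONAL GRID

Claude

*Autonomous unpublished manuscript*

**Abstract:** Measurement errors of functional data on a $D$-dimensional grid with sides of order $N$ can be listed along a scan, and their partial sums coupled with a Gaussian random walk. For i.i.d. errors all scans are alike. This work compares all scans for stationary Gaussian errors with positive spectral density and short-range nonnegative covariances that are positive between neighbours, the walk being matched to the long-run variance. At a fixed exceptional probability $\delta\le1/2$, the usual snake scan has coupling error of exact order $N^{(D-1)/2}(\log N)^{1/2}$. For $D\ge3$, the least error over all scans and couplings has exact order $N^{D(D-2)/(2D+4)}$, and a Hilbert scan attains it. The exact order is also found for vanishing $\delta$, with a change of regime at $\delta=1/N$. For $D=2$ and fixed $\delta$, the Hilbert scan has error $\mathcal O(\log^{3/2}N)$. Up to an explicit remainder, and for $\delta$ at least polynomially small, the results extend to non-Gaussian errors with more than two moments and exponentially decaying dependence.

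*Key words and phrases:* Functional data; Gaussian approximation; Hilbert curve; Random field; Vectorization

## 1. Introduction

Functional data such as curves, images and volumes are recorded on a grid, with measurement errors. A common step in deriving a simultaneous confidence region (SCR) for their mean is to replace partial sums of the errors by Gaussian ones. See Cao et al. (2012) for independent errors on an interval, and Huang et al. (2022) for dependent errors.

Hu and Yang (2025) carry this approach to $[0,1]^D$. Their Assumption (A5) lists the error array along a back-and-forth path, called here the snake, and applies one-dimensional strong approximation to the list. Their Remark 2 allows any other path with bounded steps. Since their errors are i.i.d., the path has no effect on the law of the list.

Errors at neighbouring pixels are often positively correlated, and the law then depends on the path. This paper asks which order makes such an array resemble Gaussian white noise most closely, and how close the resemblance can be.

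Let $D\ge2$, $\Lambda=\prod_{d=1}^D\{1,\dots,N_d\}$, $N=\min_dN_d$ and $T=|\Lambda|$. Let $\{\varepsilon_j\}_{j\in\mathbb Z^D}$ be a centered stationary field with long-run variance 1. A *scan* is a bijection $\pi:\{1,\dots,T\}\to\Lambda$. Put $S_\pi(t)=\sum_{s\le t}\varepsilon_{\pi(s)}$ and $W(t)=\sum_{s\le t}Z_s$, with $Z_s$ i.i.d. $N(0,1)$. The coupling error of $\pi$ at exceptional probability $\delta$ is

$$
\Delta_\pi(\delta)=\inf\Big\{x\ge0:\ \mathbb P\Big(\max_{t\le T}|S_\pi(t)-W(t)|>x\Big)\le\delta\ \text{ for some coupling of }\varepsilon\text{ and }Z\Big\}. \tag{1.1}
$$

For sequences with $r$ moments, the optimal rate $T^{1/r}$ goes back to Komlós et al. (1976) in the i.i.d. case, and Berkes et al. (2014) showed that it persists under weak dependence. For dependent fields, strong approximation of multiparameter partial sums goes back to Berkes and Morrow (1981). The closest work is Bonnerjee and Karmakar (2026). They establish the sharp exponent $\max\{D/r,(D-1)/2\}$ for those sums, and identify $(D-1)/2$ as the cost of dependence. Initial segments of the snake are unions of at most $D$ boxes, so the same cost is to be expected for the snake.

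Hilbert scans have been used for image compression by Lempel and Ziv (1986), and for testing spatial dependence by Weiß and Adämmer (2025). The minimization of (1.1) over scans does not appear to have been studied.

A good scan turns out to pay much less than $(D-1)/2$. For positively correlated Gaussian errors satisfying Assumptions (B1)–(B3) below, and fixed $\delta\le1/2$, Theorems 2 and 3 give the following orders.

| $D$ | Snake | Best scan |
|---|---|---|
| 2 | $N^{1/2}(\log N)^{1/2}$ | between $(\log N)^{1/2}$ and $(\log N)^{3/2}$ |
| 3 | $N(\log N)^{1/2}$ | $N^{3/10}$ |
| 4 | $N^{3/2}(\log N)^{1/2}$ | $N^{2/3}$ |

Thus dependence has no polynomial cost in the plane. For $D\ge3$, the optimal order is smaller than the gap between the standard deviations of $S_\pi(T)$ and $W(T)$, so no jointly Gaussian coupling attains it. The coupling used here moves fine-scale Haar coefficients by bounded amounts, leaves coarse ones unchanged, and removes the remaining discrepancy in total variation. Its dyadic structure follows Komlós et al. (1976), and its entropy computation for a triangular map follows Talagrand (1996).

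Section 2 defines the scans, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material after the references.

## 2. Scans of the error array

The *snake* $\pi_{\mathrm S}$ is defined recursively. In one dimension it is the natural order. In $D$ dimensions it visits the slabs $j_D=1,\dots,N_D$ in turn, and traverses them by the $(D-1)$-dimensional snake, alternately forwards and backwards.

For the *Hilbert scan* $\pi_{\mathrm H}$, take $\ell$ with $2^\ell\le N<2^{\ell+1}$. Split each axis into $2^\ell$ consecutive groups whose sizes differ by at most one. This divides $\Lambda$ into cells indexed by $\{1,\dots,2^\ell\}^D$. List the cells in a Hilbert order, in which consecutive cells share a face and each dyadic subcube is traversed without interruption; see Butz (1969). List the points within each cell in any order. When the $N_d$ are comparable, the cells have bounded size. Hence $\pi_{\mathrm H}$ has bounded steps, as Remark 2 of Hu and Yang (2025) requires.

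For finite $A\subset\mathbb Z^D$, let $|\partial A|$ count the nearest-neighbour edges of $\mathbb Z^D$ with exactly one endpoint in $A$. Let $\mathcal I_0$ consist of the single interval $\{1,\dots,T\}$. Obtain $\mathcal I_{k+1}$ from $\mathcal I_k$ by halving each interval as evenly as possible, and keeping singletons. With $K=\lceil\log_2T\rceil$, define

$$
L_k=2^{-k}T,\qquad b_k=b_k(\pi)=\max_{I\in\mathcal I_k}\frac{|\partial\pi(I)|}{|I|},\qquad 0\le k\le K. \tag{2.2}
$$

Intervals of $\mathcal I_k$ have lengths in $[L_k/2,2L_k]$, those of $\mathcal I_K$ are singletons, and $b_k\le2D$. The surface-to-volume ratios $b_k$ control the coupling error.

## 3. Asymptotic results

### 3.1 Assumptions

For vectors and tensors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell^1$ norm. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Let $\rho(h)=\mathbb E\varepsilon_0\varepsilon_h$, and let $e_1,\dots,e_D$ be the coordinate vectors. Positive constants $c,C$, and those implicit in $\asymp$, never depend on $N$, $\delta$ or $\pi$. All statements are for sufficiently large $N$, uniformly in $\pi$ and in the stated range of $\delta$.

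**(B1)** $D\ge2$ is fixed, and $\max_dN_d/N=\mathcal O(1)$.

**(B2)** $\sum_h|h|_1|\rho(h)|<\infty$ and $\sum_h\rho(h)=1$. For some $c_0>0$, $\sum_h\rho(h)\cos(h^\top\omega)\ge c_0$ for all $\omega\in\mathbb R^D$.

**(B3)** $\rho(h)\ge0$ for all $h$, and $\rho_*=\min_d\rho(e_d)>0$.

**(B4)** $\varepsilon_j=g(\zeta_{j+h},h\in\mathbb Z^D)$ for a measurable $g$ and i.i.d. $\zeta_j$, with
$$\|\varepsilon_0-\mathbb E(\varepsilon_0\mid\zeta_h,\ \max_d|h_d|\le m)\|_2\le Ce^{-cm}.$$
Either $\mathbb E|\varepsilon_0|^r<\infty$ for some $r>2$, or $\mathbb Ee^{c|\varepsilon_0|}<\infty$, in which case one sets $r=\infty$.

Assumption (B2) imposes short memory and a positive spectral density. Its normalization loses nothing, because a constant can be absorbed in the standard deviation functions of the functional data model. Assumption (B3) is used only for lower bounds. Some such condition is needed, since $\Delta_\pi=0$ for Gaussian white noise. Assumption (B4) is used only for non-Gaussian errors.

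**Remark 1.** Assumptions (B2)–(B4) hold for $\varepsilon_j=\sum_ha_h\zeta_{j+h}$ if the $\zeta_j$ are standardized with $r>2$ moments, and the $a_h\ge0$ decay exponentially, sum to 1, and satisfy $a_0>1/2$ and $a_{e_d}>0$ for all $d$.

### 3.2 Gaussian errors

The first theorem applies to every scan, and to covariances of either sign.

**Theorem 1.** *Let $\varepsilon$ be Gaussian. Under (B1)–(B2), there are $c,C>0$ such that, for any scan $\pi$, any $\delta\in(0,1)$ and any $z_0,\dots,z_K\ge0$,*

$$
\sum_{k=0}^K2^kb_k^2e^{-z_k^2/2}\le c\delta^2\quad\Longrightarrow\quad\Delta_\pi(\delta)\le C\sum_{k=0}^KL_k^{1/2}b_kz_k. \tag{3.3}
$$

**Theorem 2.** *Let $\varepsilon$ be Gaussian. Under (B1)–(B3), for $0<\delta\le1/2$,*

$$
\Delta_{\pi_{\mathrm S}}(\delta)\asymp N^{(D-1)/2}\{\log(N/\delta)\}^{1/2}.
$$

To state the main result, define for $D\ge3$

$$
\Psi_N(\delta)=\begin{cases}\big(N^{D/2}/\delta\big)^{(D-2)/(D+2)},&1/N\le\delta\le1/2,\\[3pt] N^{D/2-1}\big\{1+\log\frac1{N\delta}\big\}^{1/2},&0<\delta\le1/N.\end{cases} \tag{3.4}
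$$

**Theorem 3.** *Let $\varepsilon$ be Gaussian. Under (B1)–(B3), for $0<\delta\le1/2$, the following hold.*

*(i) If $D\ge3$, then*
$$\min_\pi\Delta_\pi(\delta)\asymp\Delta_{\pi_{\mathrm H}}(\delta)\asymp\Psi_N(\delta).$$

*(ii) If $D=2$, then*
$$c\{\log(N/\delta)\}^{1/2}\le\min_\pi\Delta_\pi(\delta)\le\Delta_{\pi_{\mathrm H}}(\delta)\le C\{\log(N/\delta)\}^{1/2}\log N.$$

*The upper bounds do not require (B3).*

The minimum runs over all $T!$ scans, including those that jump and those chosen with knowledge of $\rho$ and $\delta$. The Hilbert scan depends on neither.

**Remark 2.** By Lemma S.1, the standard deviations of $S_\pi(T)$ and $W(T)$ differ by at least $cN^{D/2-1}$ under (B1)–(B3). In a jointly Gaussian coupling, $S_\pi(T)-W(T)$ is therefore normal with at least this standard deviation. Such couplings cannot attain $\Psi_N(\delta)$ when $D\ge3$ and $N\delta\to\infty$.

For small $\delta$, the power $N^{D/2-1}$ cannot be reduced by rescaling the $Z_t$ or changing their distributions.

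**Proposition 1.** *Let $\varepsilon$ be Gaussian. Under (B1)–(B3), there is $c>0$ such that, for every scan and every coupling of $\varepsilon$ with mutually independent variables $Z_1',\dots,Z_T'$ of arbitrary laws,*

$$
\mathbb P\Big(\max_{t\le T}\Big|S_\pi(t)-\sum_{s\le t}Z_s'\Big|>cN^{D/2-1}\Big)>\frac cN.
$$

### 3.3 Non-Gaussian extension

Let $\Delta^{\mathrm G}_\pi$ denote (1.1) for the Gaussian field with covariance $\rho$. Put

$$R_N(\delta)=(T/\delta)^{1/r}(\log N)^{12D+8},$$

where the logarithmic power has not been optimized.

**Theorem 4.** *Fix $\gamma>0$. Under (B1), (B2) and (B4), for every scan and $N^{-\gamma}\le\delta\le1/4$,*

$$
\Delta_\pi^{\mathrm G}(2\delta)-R_N(\delta)\le\Delta_\pi(\delta)\le\Delta^{\mathrm G}_\pi(\delta/2)+R_N(\delta).
$$

Under (B1)–(B4) and for these $\delta$, the exact orders in Theorems 2 and 3(i) therefore persist whenever $R_N(\delta)$ is of smaller order. This is always so if $r=\infty$. For Theorem 3(i) with fixed $\delta$, it suffices that $r>2(D+2)/(D-2)$. If $D=2$, then $\Delta_{\pi_{\mathrm H}}(\delta)\le2R_N(\delta)$, which is the rate for i.i.d. sequences up to logarithms.

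### 3.4 Consequences

Consider $n\le N^\theta$ independent copies of the error array, for fixed $\theta>0$, with partial sums $S_{i,\pi}$. The requirement on partial sums of errors in Assumption (A5) of Hu and Yang (2025) has the form

$$
\mathbb P\Big(\max_{i\le n}\max_{t\le T}|S_{i,\pi}(t)-W_i(t)|>N^\beta\Big)=\mathcal O(N^{-\gamma_2}), \tag{3.5}
$$

where $\beta>0$, $\gamma_2>1$, and the $W_i$ are independent copies of $W$.

**Corollary 1.** *Assume (B1)–(B3), and let $\varepsilon$ be Gaussian or satisfy (B4) with $r=\infty$. The snake admits a coupling satisfying (3.5) if and only if $\beta>(D-1)/2$. Some sequence of scans admits one if and only if $\beta>D/2-1$, and then the Hilbert scan does.*

Constraint (3.7) of Hu and Yang (2025), in which $\beta$ is written $D\beta_2$, forces $\beta<1$. For the correlated errors of Corollary 1, this excludes the snake when $D\ge3$ and every scan when $D\ge4$. For $D=3$ the Hilbert scan remains available. For example, their values $\nu=1$, $p^*=4$ and $\theta=1/2$ permit $1/2<\beta<11/16$ in (3.7). These exclusions concern a sufficient condition for the SCR, and do not show that the SCR itself fails.

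The next corollary gives the rate in Donsker's theorem for the vectorized array. Let $d_\pi$ be the Prokhorov distance, for the maximum norm on $\mathbb R^T$, between the laws of $T^{-1/2}S_\pi(\cdot)$ and $T^{-1/2}W(\cdot)$.

**Corollary 2.** *Under the assumptions of Corollary 1, $d_{\pi_{\mathrm S}}\asymp(N^{-1}\log N)^{1/2}$. If $D\ge3$, then $\min_\pi d_\pi\asymp d_{\pi_{\mathrm H}}\asymp N^{-1}$.*

## 4. Concluding remarks

For the positively correlated errors considered here, the choice of vectorization changes the power of $N$ in strong approximation. In the Gaussian case, one Hilbert scan is rate-optimal for all $\delta\le1/2$ when $D\ge3$, and optimal within a logarithm when $D=2$.

Three questions are not settled. They concern the exact logarithmic order for $D=2$, the best scan when covariances change sign, and the possible gain from an $N$-dependent variance of $Z_t$ when $N\delta\to\infty$.

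## Supplementary Material

Identify $\varepsilon$ with the vector $(\varepsilon_{\pi(t)})_{t\le T}$, and let $\Gamma$ be its covariance matrix. By (B2), the eigenvalues of $\Gamma$ lie in $[c_0,C_0]$, where $C_0=\sum_h|\rho(h)|$. Under (B3), $C_0=1$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Let $\chi_z(u)=\max\{-z,\min(u,z)\}$ and $\bar\chi_z(u)=u-\chi_z(u)$.

### S.1 Geometry of scans

**Lemma S.1.** *Under (B2), $|(\Gamma-\mathbf I)1_I|_1\le C|\partial\pi(I)|$ for every $I\subset\{1,\dots,T\}$. Under (B2)–(B3),*

$$
|I|-\operatorname{Var}(1_I^\top\varepsilon)\ge\rho_*|\partial\pi(I)|\ge2D\rho_*|I|^{1-1/D}.
$$

*Proof.* Put $A=\pi(I)$. Since $\sum_h\rho(h)=1$, the vector $(\Gamma-\mathbf I)1_I$ lists the values on $\Lambda$ of $\sum_h\rho(h)\{1_A(\cdot+h)-1_A\}$. Telescoping along a lattice path gives $|1_A(\cdot+h)-1_A|_1\le|h|_1|\partial A|$, which proves the first claim. Next,

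$$
|A|-\operatorname{Var}\Big(\sum_{j\in A}\varepsilon_j\Big)=\sum_h\rho(h)\,\#\{j\in A:j+h\notin A\}.
$$

Under (B3), retaining only $h=\pm e_d$ gives the lower bound $\rho_*|\partial A|$.

Let $A_d$ be the projection of $A$ along $e_d$. Then $|\partial A|\ge2\sum_d|A_d|$. The Loomis–Whitney inequality $\prod_d|A_d|\ge|A|^{D-1}$ and the arithmetic–geometric mean inequality finish the proof. ∎

**Lemma S.2.** *Under (B1), $b_k(\pi_{\mathrm S})\le C\min(1,N^{D-1}/L_k)$ and $b_k(\pi_{\mathrm H})\le CL_k^{-1/D}$.*

*Proof.* By induction, an initial or final segment of the snake is a union of at most $D$ boxes, and any segment is a union of at most $2D-1$ boxes. Each box has perimeter at most $CN^{D-1}$, and perimeter is subadditive. Together with $b_k\le2D$, this proves the first bound.

A segment $\pi_{\mathrm H}(I)$ consists of at most two incomplete cells and a run of complete cells. Dyadic cubes are $2^D$-adic intervals in the order of cells. Hence the run splits into maximal dyadic cubes, at most $2(2^D-1)$ of each side length. A cube of side $2^i$ cells has at least $2^{iD}$ points and perimeter at most $C2^{i(D-1)}$. Therefore

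$$|\partial\pi_{\mathrm H}(I)|\le C+C\sum_{i\ge0:\,2^{iD}\le|I|}2^{i(D-1)}\le C|I|^{1-1/D}.\qquad∎$$

### S.2 Proof of Theorem 1

*Step 1: Haar coordinates.* At level 0 take the constant unit vector. At level $k\ge1$, for each non-singleton $I\in\mathcal I_{k-1}$, take a unit vector supported on $I$ that is constant on its two halves and sums to zero. Enumerate these vectors as $h_1,\dots,h_T$ by increasing level.

They form an orthonormal basis, with at most $2^k$ vectors at level $k$. Those of level at most $k$ span the space $\mathcal V_k$ of vectors constant on each interval of $\mathcal I_k$. For fixed $t$, at most one vector of level $k$ has $h_\alpha^\top1_{[1,t]}\ne0$, and it satisfies

$$
|h_\alpha^\top1_{[1,t]}|\le2L_k^{1/2}. \tag{S.1}
$$

In the basis $\{|I|^{-1/2}1_I:I\in\mathcal I_k\}$, the compression of $\Gamma-\mathbf I$ to $\mathcal V_k$ is symmetric. By Lemma S.1 its absolute row sums are at most $Cb_k$, and hence so is its operator norm.

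Let $x_\alpha=h_\alpha^\top\varepsilon$, with $h_\alpha$ of level $k$. It follows that $|\mathbb Ex_\alpha^2-1|\le Cb_k$, and that the vector of covariances between $x_\alpha$ and $x_1,\dots,x_{\alpha-1}$ has norm at most $Cb_k$. Gaussian regression gives

$$
x_\alpha=\tau_\alpha M_\alpha+s_\alpha U_\alpha,\qquad\tau_\alpha M_\alpha=\mathbb E(x_\alpha\mid x_1,\dots,x_{\alpha-1}).
$$

Here $s_\alpha>0$, and $U_\alpha$ is standard normal and independent of the preceding coordinates. Also $\tau_\alpha\ge0$, and $M_\alpha$ is standard normal, or zero if $\tau_\alpha=0$.

The eigenvalue bounds on $\Gamma$ give $\tau_\alpha^2\le Cb_k^2/c_0$ and $c_0\le s_\alpha^2\le C_0$. Since $s_\alpha^2=\mathbb Ex_\alpha^2-\tau_\alpha^2$ and $b_k\le2D$,

$$
\tau_\alpha+|s_\alpha-1|\le Cb_k. \tag{S.2}
$$

*Step 2: a bounded displacement.* With $z=z_k$, define

$$
y_\alpha=x_\alpha-\tau_\alpha\chi_z(M_\alpha)-(s_\alpha-1)\chi_z(U_\alpha).
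$$

By (S.2), $|y_\alpha-x_\alpha|\le Cb_kz_k$ always. Moreover, $y_\alpha=U_\alpha+u(U_\alpha)$, where

$$u(v)=\tau_\alpha\bar\chi_z(M_\alpha)+(s_\alpha-1)\bar\chi_z(v).$$

Given the preceding coordinates, $v\mapsto v+u(v)$ is an increasing bijection with slopes $1$ and $s_\alpha$. Thus $y_1,\dots,y_\alpha$ and $x_1,\dots,x_\alpha$ generate the same $\sigma$-field.

*Step 3: entropy.* By change of variables and Gaussian integration by parts, the relative entropy of the conditional law of $y_\alpha$ with respect to $N(0,1)$ is

$$
\mathbb E_U\{Uu+u^2/2-\log(1+u')\}=\mathbb E_U\{u^2/2+u'-\log(1+u')\},
$$

where $u$ and $u'$ are evaluated at $U\sim N(0,1)$. This equals

$$
\tfrac12\tau_\alpha^2\bar\chi_z(M_\alpha)^2+\tfrac12(s_\alpha-1)^2\,\mathbb E\bar\chi_z(U)^2+(s_\alpha-1-\log s_\alpha)\,\mathbb P(|U|>z).
$$

Since $\varphi(z+v)\le e^{-z^2/2}\varphi(v)$ for $v\ge0$, both $\mathbb E\bar\chi_z(U)^2$ and $\mathbb P(|U|>z)$ are at most $e^{-z^2/2}$. Also $s_\alpha-1-\log s_\alpha\le C(s_\alpha-1)^2$, because $s_\alpha^2\ge c_0$. The chain rule and (S.2) now bound the relative entropy of $y$ with respect to $N(0,\mathbf I)$ by $C\sum_k2^kb_k^2e^{-z_k^2/2}$.

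If $c$ in (3.3) is small, Pinsker's inequality makes the total variation distance at most $\delta$. Hence there is $y'\sim N(0,\mathbf I)$ with $\mathbb P(y'\ne y)\le\delta$. Put $Z=\sum_\alpha y'_\alpha h_\alpha$, which has i.i.d. $N(0,1)$ coordinates. On $\{y'=y\}$, (S.1) gives, for every $t$,

$$|S_\pi(t)-W(t)|=\Big|\sum_\alpha(x_\alpha-y_\alpha)h_\alpha^\top1_{[1,t]}\Big|\le C\sum_kL_k^{1/2}b_kz_k.\qquad∎$$

### S.3 Proof of Theorem 2

**Lemma S.3.** *Let $\varepsilon$ be Gaussian and assume (B2)–(B3). Suppose that $N$ disjoint intervals $I$ of common length $L$ satisfy $|\partial\pi(I)|\ge2L$. Then $\Delta_\pi(\delta)\ge c\{L\log(N/\delta)\}^{1/2}$ for $0<\delta\le1/2$.*

*Proof.* By Lemma S.1, each $1_I^\top\varepsilon$ has variance at most $\lambda^2L$, where $\lambda=(1-2\rho_*)^{1/2}<1$. Fix $\lambda<\lambda_1<\lambda_2<1$ and put $u=\{2\log(N/\delta)\}^{1/2}$. For large $N$,

$$\mathbb P\Big(\max_I|1_I^\top\varepsilon|>\lambda_1u\sqrt L\Big)\le N(\delta/N)^{\lambda_1^2/\lambda^2}\le\delta/4.$$

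The variables $|1_I^\top Z|$ are independent. For large $N$, each exceeds $\lambda_2u\sqrt L$ with probability at least $4e^{-u^2/2}=4\delta/N$. Their maximum therefore does so with probability at least $1-e^{-4\delta}\ge3\delta/2$.

Thus, under any coupling, some $|1_I^\top(\varepsilon-Z)|$ exceeds $(\lambda_2-\lambda_1)u\sqrt L$ with probability greater than $\delta$. An interval sum is a difference of two partial sums, so the claim follows. ∎

The slabs of the snake satisfy the hypothesis of Lemma S.3 with $L=T/N_D\asymp N^{D-1}$. This proves the lower bound in Theorem 2.

For the upper bound, take $z_k^2=C\log(N/\delta)$ in Theorem 1, with $C$ large. Lemma S.2 and summation of two geometric series give $\sum_kL_k^{1/2}b_k\le CN^{(D-1)/2}$. ∎

### S.4 Proof of Theorem 3

For $D=2$, Lemma S.2 gives $L_k^{1/2}b_k(\pi_{\mathrm H})\le C$. The choice $z_k^2=C\log(N/\delta)$ proves the upper bound in (ii). Lemma S.3 with $L=1$ proves the lower bound.

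Now let $D\ge3$, and put

$$a=\frac12-\frac1D>0,\qquad L_*=(T/\delta^2)^{D/(D+2)},\qquad\bar L=\min(T,L_*).$$

Since $T\asymp N^D$, one has $L_*/T\asymp(N\delta)^{-2D/(D+2)}$, and hence

$$
\Psi_N(\delta)\asymp\bar L^a\{1+\log(L_*/\bar L)\}^{1/2}. \tag{S.3}
$$

*Upper bound.* For a constant $A\ge1$, let $w_k=A(L_*/L_k)^{(D+2)/D}$ and $z_k=2(\log^+w_k)^{1/2}$. Lemma S.2 gives $2^kb_k^2\le C\delta^2w_k/A$. Since $w_k$ grows geometrically,

$$\sum_k2^kb_k^2e^{-z_k^2/2}\le\frac{C\delta^2}A\sum_k\min(w_k,w_k^{-1})\le\frac{C\delta^2}A,$$

with $C$ independent of $A$. Fix $A$ large enough for (3.3). Then

$$\Delta_{\pi_{\mathrm H}}(\delta)\le C\sum_kL_k^a(\log^+w_k)^{1/2}.$$

Nonzero terms with $L_k>\bar L$ occur only if $\bar L=L_*$ and $L_k\le CL_*$. They contribute at most $C\bar L^a$. For the other terms,

$$\log^+w_k\le C\{1+\log(L_*/\bar L)+\log(\bar L/L_k)\}.$$

Since $a>0$ and the $L_k$ decrease geometrically, the sum is at most a constant times the right side of (S.3).

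*Lower bound from blocks.* Fix any scan and any $\Delta>\Delta_\pi(\delta)$. Take a coupling under which $\mathcal E=\{\max_t|S_\pi(t)-W(t)|\le\Delta\}$ has probability at least $1-\delta$.

Let $L=\min(T,\lfloor c_1L_*\rfloor)$, where the constant $c_1>0$ is chosen below, so that $L\asymp\bar L$. Take $M=\lfloor T/L\rfloor$ disjoint intervals of length $L$. Let $x,y\in\mathbb R^M$ be the sums of $\varepsilon$ and $Z$ over these intervals, divided by $\sqrt L$. Then

$$
|x-y|\le2\Delta\sqrt{M/L}\quad\text{on }\mathcal E. \tag{S.4}
$$

The vector $y$ is standard normal. The covariance matrix of $x$ has eigenvalues $\lambda_l\le1$, because $C_0=1$. Put $H=\sum_l(1-\lambda_l)=M-\mathbb E|x|^2$ and $\vartheta=H/\sqrt M$. Lemma S.1 and $M\ge T/(2L)$ give

$$
\vartheta\ge c\sqrt M\,L^{-1/D}\ge c\,\delta\,(L_*/L)^{(D+2)/(2D)}, \tag{S.5}
$$

with constants independent of $c_1$.

Suppose first that $\vartheta\ge16$. Both $|x|^2$ and $|y|^2$ have variance at most $2M$. By Chebyshev's inequality, with probability at least $3/4$, both $|x|^2\le M-3H/4$ and $|y|^2\ge M-H/4$. On this event $|y|-|x|\ge\vartheta/4$. The event meets $\mathcal E$, so (S.4) gives $\Delta\ge\vartheta\sqrt{L/M}/8$.

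Suppose next that $\vartheta<16$. For $U\sim N(0,\mathbf I_M)$, put $Q=\sum_l(1-\lambda_l)U_l^2\ge0$. Then $|y|$ has the law of $|U|$, and $|x|$ has the law of $(|U|^2-Q)^{1/2}$.

Since $\mathbb EQ=H$ and $\mathbb EQ^2\le3H^2$, the Paley–Zygmund inequality gives $\mathbb P(Q\ge H/2)\ge1/12$. Also $\mathbb E(|U|-\sqrt M)^2\le\mathbb E(|U|^2-M)^2/M=2$. Hence, with probability at least $1/12-2/49>1/24$, both $Q\ge H/2$ and $\big||U|-\sqrt M\big|\le7$. On that event,

$$|U|-(|U|^2-Q)^{1/2}\ge\frac Q{2|U|}\ge\frac\vartheta{32}.$$

The left side is nonnegative everywhere, and $\vartheta/32<1$. With $c_2=\varphi(8)/768$, it follows that

$$
c_2\vartheta\le\mathbb E\Phi(|y|-\sqrt M)-\mathbb E\Phi(|x|-\sqrt M)\le\delta+2\Delta\sqrt{M/L}.
$$

The last inequality uses (S.4) and the fact that $\Phi$ is 1-Lipschitz with values in $[0,1]$. By (S.5), a small enough $c_1$ ensures $\delta\le c_2\vartheta/2$.

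In both cases, $\Delta\ge c\vartheta\sqrt{L/M}\ge cL^a$ by (S.5). Thus $\Delta_\pi(\delta)\ge c\bar L^a$. By (S.3), this proves the lower bound whenever $N\delta\ge\eta_0$, for any fixed $\eta_0>0$.

*Lower bound for $N\delta<\eta_0$.* Lemma S.1 gives $\operatorname{Var}S_\pi(T)\le T(1-\epsilon)^2$, with $\epsilon=c/N$. Let $z=\{\log(1/(N\delta))\}^{1/2}$. Then

$$
\mathbb P\{W(T)>z(1-\epsilon/2)\sqrt T\}-\mathbb P\{S_\pi(T)>z(1-\epsilon)\sqrt T\}\ge\frac{z\epsilon}2\varphi(z)\ge c\,z\,\delta\,(N\delta)^{-1/2}.
$$

The right side exceeds $\delta$ if $\eta_0$ is small. Under every coupling, therefore, $W(T)-S_\pi(T)>z\epsilon\sqrt T/2$ with probability greater than $\delta$. This gives $\Delta_\pi(\delta)\ge czN^{D/2-1}\ge c\Psi_N(\delta)$. ∎

### S.5 Proof of Proposition 1

Let $A$ be the first $\lfloor T/2\rfloor$ sites of the scan. Join each site of $A$ to each site of $\Lambda\setminus A$ by the lattice path that changes coordinates in order. There are at least $cN^{2D}$ such pairs, and each edge is used by at most $CN^{D+1}$ of them. Hence at least $cN^{D-1}$ edges join $A$ to $\Lambda\setminus A$.

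Let $U_1,U_2$ be the sums of $\varepsilon$ over these two sets. Their variances are of order $T$, and by (B3) their correlation $\varrho$ is at least $c/N$. The corresponding sums $U_1',U_2'$ of the $Z_t'$ are independent.

Suppose the maximal error exceeds $\Delta$ with probability at most $\delta$. Then $\mathbb P(U_i'\le2\Delta)\le\mathbb P(U_i\le4\Delta)+\delta$, so

$$
\frac14+\frac{\arcsin\varrho}{2\pi}=\mathbb P(U_1\le0,U_2\le0)\le\delta+\prod_{i=1}^2\mathbb P(U_i'\le2\Delta)\le\delta+\Big(\frac12+\frac{C\Delta}{\sqrt T}+\delta\Big)^2.
$$

This is impossible for $\Delta=c'N^{D/2-1}$ and $\delta=c'/N$ when $c'$ is small. ∎

### S.6 Proof of Theorem 4

The reduction to Gaussian errors bounds the velocity along a Gaussian interpolation, an idea of Otto and Villani (2000). Its combination with Hermite expansions follows Bonis (2020). Three standard facts are used, with $q\ge2$.

**(F1)** Let $G$ be a standard normal vector, and define Hermite tensors by $e^{z^\top G-|z|^2/2}=\sum_n\langle z^{\otimes n},H_n(G)\rangle/n!$. Every nonrandom tensor $F$ satisfies $\|\langle F,H_n(G)\rangle\|_q\le q^{n/2}\sqrt{n!}\,|F|$ (Janson (1997), Theorem 5.10). For $g\in C_c^\infty$, differentiating the Gaussian shift formula gives

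$$
\mathbb E\,\partial_{u_1}\cdots\partial_{u_p}g(G+z)=\mathbb E\Big[g(G)\sum_{n\ge0}\frac{\langle u_1\otimes\cdots\otimes u_p\otimes z^{\otimes n},H_{n+p}(G)\rangle}{n!}\Big].
$$

**(F2)** Independent random vectors $\Theta_\alpha$ in a Hilbert space, with $|\Theta_\alpha|\le b$, satisfy
$$\Big\|\,\Big|\sum_\alpha(\Theta_\alpha-\mathbb E\Theta_\alpha)\Big|\,\Big\|_q\le Cq\Big\{\Big(\sum_\alpha\mathbb E|\Theta_\alpha|^2\Big)^{1/2}+b\Big\},$$
with $C$ universal (Pinelis (1994), Theorem 4.1).

**(F3)** Let $(\mu_t)_{0\le t\le1}$ be a weakly continuous family of probability laws on a Euclidean space. Suppose $\partial_t\mu_t+\operatorname{div}(\mathbf g_t\mu_t)=0$ weakly, for a Borel field with $\int_0^1\!\int|\mathbf g_t|^2d\mu_t\,dt<\infty$. Then some absolutely continuous process with marginals $\mu_t$ solves $\dot y_t=\mathbf g_t(y_t)$ (Ambrosio et al. (2008), Theorem 8.2.1).

A dependency graph for $X_1,\dots,X_T$ is a graph such that any two disjoint, non-adjacent sets of indices carry independent families.

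**Lemma S.4.** *Let $X\in\mathbb R^T$, $T\ge2$, be centered, with $|X_i|\le B$ for some $B\ge1$. Let its covariance matrix $\Gamma_X$ have eigenvalues in a fixed compact subset of $(0,\infty)$. Suppose that $X$ has a dependency graph whose closed neighbourhoods $\mathcal N_i$ have size at most $\kappa$. Let $V$ be a matrix with columns $v_1,\dots,v_T$ of norm at most 1. For each $q\ge2$, there is a coupling with $X'\sim N(0,\Gamma_X)$ such that, for all unit vectors $w$,*

$$\|w^\top V(X-X')\|_q\le CB\kappa^6q^2\log^2T.$$

*Proof. Step 1: interpolation.* Let $G$ be standard normal and independent of $X$. For $t\in[0,1]$, put

$$\Sigma=V\Gamma_XV^\top,\quad s=\kappa B\sqrt q,\quad\Omega_t=t\Sigma+s^2\mathbf I,\quad\tau=\sqrt{1-t},\quad Y_t=\tau VX+\Omega_t^{1/2}G.$$

Note that $VV^\top\preceq C\Sigma$ and $\|\Sigma\|_{\rm op}\le CT$.

Let $U_i=\sum_{j\in\mathcal N_i}X_jv_j$ and $f\in C_c^\infty$. Independence gives $\mathbb E[X_i\partial_{v_i}f(Y_t-\tau U_i)]=0$. Expand this identity to second order about $Y_t$, and substitute it into

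$$\frac d{dt}\mathbb Ef(Y_t)=-\frac1{2\tau}\sum_i\mathbb E[X_i\partial_{v_i}f(Y_t)]+\frac12\sum_{i,j}(\Gamma_X)_{ij}\,\mathbb E\partial_{v_i}\partial_{v_j}f(Y_t).$$

For $t<1$, the result is

$$
\begin{aligned}\frac d{dt}\mathbb Ef(Y_t)={}&-\frac12\sum_i\sum_{j\in\mathcal N_i}\mathbb E\big[(X_iX_j-\mathbb EX_iX_j)\,\partial_{v_i}\partial_{v_j}f(Y_t)\big]\\&+\frac\tau2\int_0^1(1-\theta)\sum_i\sum_{j,l\in\mathcal N_i}\mathbb E\big[X_iX_jX_l\,\partial_{v_i}\partial_{v_j}\partial_{v_l}f(Y_t-\theta\tau U_i)\big]d\theta.\end{aligned} \tag{S.6}
$$

*Step 2: spectral decomposition.* Let $\Pi_0=\mathbf I$. For $k\ge1$, let $\Pi_k$ project onto the eigenspaces of $\Sigma$ with eigenvalues at least $2^k$. Put $P_k=\Pi_k-\Pi_{k+1}$, which vanishes unless $2^k\le CT$. Any $\nu$-linear form $J$ satisfies

$$J(u_1,\dots,u_\nu)=\sum_k\sum_{p=1}^\nu J(\Pi_{k+1}u_1,\dots,\Pi_{k+1}u_{p-1},P_ku_p,\Pi_ku_{p+1},\dots,\Pi_ku_\nu).$$

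Thus (S.6) is a combination, with total absolute weight at most $C\log T$, of terms

$$
\sum_\alpha\mathbb E\big[x_\alpha\,\partial_{P_kv_{i_0}}\partial_{Q_1v_{i_1}}\cdots\partial_{Q_{\nu-1}v_{i_{\nu-1}}}f(Y_t+h_\alpha)\big]. \tag{S.7}
$$

Here $Q_p\in\{\Pi_k,\Pi_{k+1}\}$, and $(i_0,\dots,i_{\nu-1})$ is a fixed rearrangement of the tuple $\alpha$. There are two cases.

- For $\nu=2$: $\alpha=(i,j)$, $x_\alpha=X_iX_j-\mathbb EX_iX_j$ and $h_\alpha=0$.
- For $\nu=3$: $\alpha=(i,j,l)$, $x_\alpha=X_iX_jX_l$ and $h_\alpha=-\theta\tau U_i$.

An index occupies a given position in at most $\kappa^2$ tuples.

Apply (F1) conditionally on $X$ to all derivatives but the first. Then (S.7) equals $\mathbb E[R^\top\nabla f(Y_t)]$, where the random vector $R$ does not depend on $f$ and

$$
w^\top R=\sum_{n\ge0}\frac{\langle F_n,H_{n+\nu-1}(G)\rangle}{n!},\qquad F_n=\sum_\alpha x_\alpha\,a_{i_0}\,u_{1,i_1}\otimes\cdots\otimes u_{\nu-1,i_{\nu-1}}\otimes\tilde h_\alpha^{\otimes n}.
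$$

In this formula $a_i=w^\top P_kv_i$, $u_{p,i}=\Omega_t^{-1/2}Q_pv_i$ and $\tilde h_\alpha=\Omega_t^{-1/2}h_\alpha$.

*Step 3: moments.* Let $|w|=1$ and $\bar t=\max(t,1/T)$. The definitions give

$$
|a_i|\le1,\qquad\sum_ia_i^2\le C2^k,\qquad|u_{p,i}|\le\min\{s^{-1},C(\bar t2^k)^{-1/2}\},\qquad|\tilde h_\alpha|\le q^{-1/2},
$$

as well as $\|\Omega_t^{-1/2}Q_1V\|_{\rm op}\le C\bar t^{-1/2}$. Moreover, $|x_\alpha|\le2B^\nu$ and $\mathbb Ex_\alpha^2\le CB^{2\nu-2}$.

If $\nu=2$, then $\mathbb EF_n=0$. If $\nu=3$, then $\mathbb E|x_\alpha|\le CB$. In that case, group terms by $i_1$ to write $\mathbb EF_n=\sum_iu_{1,i}\otimes E_i$. The Cauchy–Schwarz inequality gives $\sum_i|E_i|^2\le C\kappa^4B^2\bar t^{-1}q^{-n}$. The operator norm bound then yields

$$|\mathbb EF_n|\le C\kappa^2B\,\bar t^{-1}q^{-n/2}.$$

The summand $\Theta_\alpha$ of $F_n$ depends only on $\{X_j:j\in\mathcal N_i\}$, where $i$ is the first entry of $\alpha$. Since $s\ge B$,

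$$|\Theta_\alpha|\le2Bq^{-n/2},\qquad\sum_\alpha\mathbb E|\Theta_\alpha|^2\le C\kappa^2B^2\bar t^{-1}q^{-n}.$$

Greedy colouring splits the tuples into at most $\kappa^5$ classes, within which first entries are at graph distance greater than 3. Summands in one class are independent. Applying (F2) to each class and adding the mean gives

$$\|\,|F_n|\,\|_q\le Cq\kappa^6B\,\bar t^{-1}q^{-n/2}.$$

By (F1) and $\sum_n\sqrt{(n+2)!}/n!<\infty$, it follows that $\|w^\top R\|_q\le Cq^2\kappa^6B/\bar t$.

*Step 4: coupling.* Combining the terms (S.7) gives random vectors $R_t$ such that

$$\frac d{dt}\mathbb Ef(Y_t)=\mathbb E[R_t^\top\nabla f(Y_t)],\qquad\|w^\top R_t\|_q\le Cq^2\kappa^6B\,\bar t^{-1}\log T.$$

Apply (F3) with $\mathbf g_t(y)=\mathbb E(R_t\mid Y_t=y)$. Jensen's and Minkowski's inequalities, together with $\int_0^1\bar t^{-1}dt=1+\log T$, give

$$\|w^\top(y_1-y_0)\|_q\le Cq^2\kappa^6B\log^2T.$$

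By gluing couplings, one may take $y_0=VX+sG$ and $y_1=VX'+sG'$, with $G'$ standard normal. Each of $sw^\top G$ and $sw^\top G'$ has $L^q$ norm at most $\kappa Bq$. The lemma follows. ∎

*Proof of Theorem 4.* Let $m=\lceil\log^2N\rceil$, $B=(T/\delta)^{1/r}\log^2N$ and $\kappa=(4m+1)^D$. Define

$$\bar\varepsilon_j=\mathbb E(\varepsilon_j\mid\zeta_{j+h},\ \max_d|h_d|\le m),\qquad X_j=\chi_B(\bar\varepsilon_j)-\mathbb E\chi_B(\bar\varepsilon_j).$$

Both $X$ and $\bar\varepsilon-X$ are centered, with dependency neighbourhoods of size at most $\kappa$.

By Jensen's inequality, $\operatorname{Var}(\bar\varepsilon_j-X_j)$ is at most $CB^{2-r}$ if $r<\infty$, and at most $Ce^{-cB}$ if $r=\infty$. In either case it is at most $C\min(N^{-c},B^2\delta/T)$. By (B4), $\|\varepsilon_j-\bar\varepsilon_j\|_2$ decays faster than any power of $N$. Hence, for all $u\in\mathbb R^T$,

$$
\|u^\top(\varepsilon-X)\|_2\le\eta|u|,\qquad\text{where }\eta\to0\ \text{ and }\ \eta\le CB(\kappa\delta/T)^{1/2}. \tag{S.8}
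$$

In particular, $\Gamma_X$ has eigenvalues in $[c_0/4,4C_0]$ for large $N$.

Each $\{1,\dots,t\}$ is a disjoint union of at most one interval from each $\mathcal I_k$. So (S.8) implies

$$\Big\|\max_t|1_{[1,t]}^\top(\varepsilon-X)|\Big\|_2\le\sum_{k=0}^K\Big(\sum_{I\in\mathcal I_k}\eta^2|I|\Big)^{1/2}=(K+1)\eta\sqrt T.$$

This maximum is therefore at most $CB\sqrt\kappa\log N$ outside an event of probability $\delta/9$. The argument uses only covariances. It applies equally to $\varepsilon^{\mathrm G}-X'$, where $(\varepsilon^{\mathrm G},X')$ is centered Gaussian with the joint covariance of $(\varepsilon,X)$.

Let $V$ have rows $(K+1)^{-1/2}1_I^\top$, for $I\in\mathcal I_k$ and $0\le k\le K$. Its columns have norm 1, and $1_{[1,t]}=V^\top w_t$ with $|w_t|\le K+1$. Apply Lemma S.4 with bound $2B$ and $q=\log(4T/\delta)$. Markov's inequality and a union bound over $t$ give

$$\max_t|1_{[1,t]}^\top(X-X')|\le CB\kappa^6\log^5N\le C(T/\delta)^{1/r}(\log N)^{12D+7}$$

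outside an event of probability $\delta/4$.

Glue the three couplings. The partial sums of $\varepsilon$ and $\varepsilon^{\mathrm G}$ then differ by at most $R_N(\delta)$, outside an event of probability less than $\delta/2$. Gluing once more with a coupling in (1.1) proves both inequalities. ∎

### S.7 Proofs of Corollaries 1 and 2

By Theorems 2–4, for $N^{-\gamma}\le\delta\le1/4$, the orders in Theorems 2 and 3(i) hold under the assumptions of the corollaries. In the same range, $\Delta_{\pi_{\mathrm H}}(\delta)$ is at most a power of $\log N$ when $D=2$.

For sufficiency in Corollary 1, couple the $n$ arrays independently with $\delta=N^{-\gamma_2-\theta}$, and take a union bound.

For necessity, (3.5) applied to the first array gives $\Delta_\pi(CN^{-\gamma_2})\le N^\beta$. For the snake, the left side is at least $cN^{(D-1)/2}(\log N)^{1/2}$. For $D\ge3$ and any scan, it is at least $cN^{D/2-1}(\log N)^{1/2}$, because $\gamma_2>1$. For $D=2$, the condition $\beta>D/2-1$ is the standing requirement $\beta>0$.

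For Corollary 2, Strassen's coupling characterization of the Prokhorov distance gives $d_\pi=\inf\{\delta>0:\Delta_\pi(\delta)\le\delta\sqrt T\}$. Since $\Delta_\pi$ is nonincreasing, $d_\pi$ lies between $\delta_0$ and $\Delta_\pi(\delta_0)/\sqrt T$ for every $\delta_0\in(0,1)$. Take $\delta_0=(N^{-1}\log N)^{1/2}$ for the snake, and $\delta_0=N^{-1}$ for the remaining claims. ∎
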